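# Sharp First-Order Lower Bounds with a Single Negative Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding an $\epsilon$-stationary point takes about $\epsilon^{-7/4}$ first-order queries under a Lipschitz Hessian and about $\epsilon^{-5/3}$ under Lipschitz third derivatives, against $\epsilon^{-1}$ for convex functions. The block-chain instance behind these lower bounds is far from convex: its Hessian can have polynomially many negative eigenvalues. We show that one is enough. Both lower bounds hold, even for randomized methods, on functions whose Hessian has at most one negative eigenvalue at every point. On the same class, gradient descent is optimal up to logarithms, and regularized Taylor methods are optimal among deterministic methods of any order. The construction uses a binary tree of gates that keeps any two nonconvex parts of the function from acting at the same point. We also show that the hard instances cannot be made quasiconvex. For quasiconvex functions with Lipschitz gradient and Hessian, $O(\epsilon^{-3/2})$ first-order queries suffice.

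## 1 Introduction

A point $x$ is $\epsilon$-stationary for a smooth function $f$ if
$$\|\nabla f(x)\|\le\epsilon .$$
We count the value-and-gradient queries needed to find such a point in high dimension. For convex functions with $L_1$-Lipschitz gradient and initial gap $\Delta$, the deterministic complexity is $\Theta(\sqrt{L_1\Delta}/\epsilon)$ [5, 9]. Without convexity it is $\Theta(\Delta L_1\epsilon^{-2})$ [4].

Higher-order smoothness narrows this gap. A Lipschitz Hessian allows $O(\epsilon^{-7/4})$ queries [11], and Lipschitz third derivatives allow $O(\epsilon^{-5/3}\log(1/\epsilon))$ [3]. Zhou [17] proved that both exponents are optimal for deterministic methods. Later work extended this to randomized methods [15, 16, 19].

**Table 1.** Dimension-free first-order rates when derivatives of orders $1,\dots,p$ are Lipschitz. A tilde hides logarithms.

| | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|
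| All functions, upper bound | $O(\epsilon^{-2})$ | $O(\epsilon^{-7/4})$ [11] | $\tilde O(\epsilon^{-5/3})$ [3] |
| All functions, lower bound | $\Omega(\epsilon^{-2})$ [4] | $\Omega(\epsilon^{-7/4})$ [15, 17] | $\Omega(\epsilon^{-5/3})$ [17, 19] |
| **Index at most one** (Theorem 5.1) | $\tilde\Omega(\epsilon^{-2})$ | $\Omega(\epsilon^{-7/4})$ | $\Omega(\epsilon^{-5/3})$ |
| **Quasiconvex** (Theorem 5.3) | – | $O(\epsilon^{-3/2})$ | $O(\epsilon^{-3/2})$ |
| Convex [5, 9] | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-1})$ |

Define the *index* of $f$ as the largest number of negative eigenvalues of $\nabla^2f(x)$ over all $x$. Index zero means convexity. The instance of [17] has one nonconvex potential for each of its phases, so its index is of order $\epsilon^{-3/2}$ for $p=2$ and $\epsilon^{-4/3}$ for $p=3$. This leaves room for much faster methods on functions of small index, and it leads to the following question.

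> *How close to convex can a function be and still force the rates $\epsilon^{-7/4}$ and $\epsilon^{-5/3}$?*

We obtain three results.

- **Index one is fully hard.** The bounds $\Omega(\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4})$ and $\Omega(\Delta L_1^{1/2}L_3^{1/6}\epsilon^{-5/3})$ hold for randomized methods on functions of index one that have a unique stationary point. To our knowledge, the best earlier lower bound for this class and oracle was the convex one.
- **The same holds for higher-order oracles.** The bound $\Omega(\epsilon^{-(p+1)/p})$ of [4] holds at index one for deterministic methods of any order.
- **Quasiconvex functions are strictly easier.** Quasiconvex functions have index at most one. Under a Lipschitz Hessian, a first-order method reaches the $\epsilon^{-3/2}$ rate of cubic Newton on them. It works by lengthening a chord of a sublevel set.

**Notation.** Vectors carry the Euclidean norm. For a multilinear form, $\|\cdot\|$ is the operator norm, and $\|D^qf\|_\infty=\sup_x\|D^qf(x)\|$. The index of a symmetric matrix is its number of negative eigenvalues. We write $\min x$ for the smallest coordinate of $x$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript, as in $C_q$, shows their only dependence.

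## 2 Related Work

**Hard instances for accelerated methods.** The scalar chain with nonconvex on-site potentials is due to Carmon et al. [5]. Zhou [17] made it sharp by placing a long convex quadratic block between successive nonconvex variables. We use this idea and replace the nonconvex part. To handle randomization, we repeat the quadratic spectrum and expose a random rotation gradually, following Zhang et al. [15, 16]. The minimum principle at the start of Appendix A.3 also appears in [16, Lemma A.2].

**Few negative eigenvalues.** Doikov, Stich and Jaggi [6] grade functions on $\mathbb R^d$ by their number of nonnegative Hessian eigenvalues and suggest that higher grades should be easier. Our instances have grade $d-1$, the highest short of convexity. For global minimization under linear constraints, one negative eigenvalue already gives NP-hardness [13]. Su, Zhang and Zhao [14] prove lower bounds at fixed index for a different problem, the search for a uniformly nondegenerate saddle.

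For $p=1$, the $\epsilon^{-2}$ bound holds in dimension seven [18], and hence at index at most seven. Small dimension cannot give the accelerated exponents in this way, because $\tilde O(d^{1/3}\epsilon^{-3/2}+d)$ gradients suffice under a Lipschitz Hessian [1].

**Generalized convexity.** Normalized gradient descent has function-value guarantees for quasiconvex objectives [7]. Accelerated rates are known for quasar-convex objectives [8]. That class is defined by a quantitative inequality toward a minimizer, whereas Theorem 5.3 assumes only that sublevel sets are convex.

## 3 Preliminaries

**Function classes.** Let $\mathcal F_{1:p}=\mathcal F_{1:p}(\Delta,L_1,\dots,L_p)$ consist of the $C^\infty$ functions $f$, in any finite dimension, with
$$f(0)-\inf f\le\Delta,\qquad \|D^{q+1}f\|_\infty\le L_q\quad(1\le q\le p).$$
This is the class of [5, 17]. Let $\mathcal I_{1:p}$ be its subclass of functions of index at most one.

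The index of a matrix $A$ does not increase if we add a positive semidefinite matrix, multiply by a nonnegative scalar, or pass to $B^\top AB$.

A function is *quasiconvex* if its sublevel sets are convex. It then has no strict local maximum along any line. So its Hessian is positive semidefinite on $\nabla f(x)^\perp$, and its index is at most one.

**Oracle model.** A first-order query at $x$ returns $(f(x),\nabla f(x))$. A randomized method chooses each query as a measurable function of the earlier answers and a random seed. Its output counts as one more query.

**Primitive functions.** Fix a convex $C^\infty$ function $\sigma$ with $\sigma(t)=0$ for $t\le0$ and $\sigma(t)=t-\frac12$ for $t\ge1$. One is obtained by integrating twice a smooth symmetric probability density supported in $(0,1)$. Then $0\le\sigma'\le1$ and $\max\{0,t-\frac12\}\le\sigma(t)\le\max\{0,t\}$. For $T>0$, define a smooth maximum and a ramp:
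$$m_T(a,b):=a+T\sigma\Big(\frac{b-a}{T}\Big),\qquad R(t):=8-\sigma(t)+\sigma(t-8).$$

**Proposition 3.1 (Primitive bounds).**

1. The function $m_T$ is nondecreasing in both arguments, and $a\le m_T(a,b)\le\max\{a,b\}$. It equals $a$ if $b\le a$, and $b-T/2$ if $b\ge a+T$. For smooth $g,h$ and $\theta=\sigma'((h-g)/T)\in[0,1]$,
$$\nabla^2m_T(g,h)\succeq(1-\theta)\nabla^2g+\theta\nabla^2h .$$
2. The ramp $R$ is nonincreasing with values in $[0,8]$. It is constant on $(-\infty,0]$, has slope $-1$ on $[1,8]$, and satisfies $R''\ge0$ on $[1,\infty)$.
3. If $t$ is smooth and concave and $\varphi:\mathbb R\to\mathbb R$ is smooth and nonincreasing, then $\nabla^2(\varphi\circ t)$ has index at most one. It is positive semidefinite wherever $\varphi''(t)\ge0$.

*Proof.* In part 1, the two sides of the matrix inequality differ by $T^{-1}\sigma''\,\nabla(h-g)\nabla(h-g)^\top$. In part 3, the Hessian is $\varphi''\nabla t\nabla t^\top+\varphi'\nabla^2t$, and the second term is positive semidefinite. The remaining claims follow from the properties of $\sigma$. ∎

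## 4 Gated-Chain Hard Instance

**Existing lower bound revisited.** The chains of [5, 17] add $N$ separate potentials $\Upsilon(x_s)$ to a convex quadratic. A method meets them one at a time, but they are all strongly concave at $x=(\frac13,\dots,\frac13)$. To reach index one, we must exclude such coincidences at every point of the space. Two observations make this possible.

- **A maximum can switch off half of the chain.** Split the coordinates into an earlier half $u$ and a later half $v$. Replace the potential of $v$ by its smooth maximum with a *gate* that depends on $u$. While the gate is high, $v$ contributes no curvature. The gate comes down only after every coordinate of $u$ has passed its nonconvex range.
- **Tall gates are affordable on a binary tree.** A gate that covers $n$ coordinates has height about $n$. To keep its derivatives small, we lower it over a distance slightly below $\sqrt n$. Moving $n$ coordinates this far against a unit gradient threshold costs slightly less than $n$ in function value. The savings make the total cost over all levels of the tree $O(N)$.

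**Definition 4.1 (Gated potential).** For $j\ge0$, put
$$k_j:=(1+j/6)^2,\qquad w_j:=2^{j/2}/k_j,\qquad A_j:=80\cdot2^j/k_j ,$$
$$\ell_0:=1,\qquad \ell_{j+1}:=\ell_j+3w_j,\qquad b_j:=\ell_j+7w_j,$$
$$H_0:=8A_0,\qquad T_j:=H_j/k_j,\qquad H_{j+1}:=2H_j+2T_j+8A_{j+1}.$$
On $\mathbb R^{2^j}$, define the progress $t_j$ and the gate $\Lambda_j$ by
$$t_j(x):=-\frac1{j+1}\log\sum_{s=1}^{2^j}\exp\Big(-(j+1)\frac{x_s-\ell_j}{w_j}\Big),$$
$$\Lambda_j(x):=H_j+2T_j-T_j\,\sigma\big(k_j(t_j(x)-1)\big).$$
Set $E_0:=A_0R\circ t_0$ and, for $u,v\in\mathbb R^{2^j}$,
$$E_{j+1}(u,v):=E_j(u)+m_{T_j}\big(E_j(v),\Lambda_j(u)\big)+A_{j+1}R\big(t_{j+1}(u,v)\big).\tag{1}$$
For $N=2^J$ and $x\in\mathbb R^N$, let
$$\Phi(x):=E_J(x)+2\sum_{s=1}^N\sigma(-1-x_s).$$

The parameters satisfy
$$1\le w_j\le w_{j+1}\le\sqrt2\,w_j,\qquad \ell_j\le8\cdot2^{j/2},\qquad b_j\ge8,\qquad 2^j\le H_j\le C2^j.\tag{2}$$
The last bound holds because $\sum_j1/k_j<\infty$. The function $t_j$ is a concave soft minimum, $w_j\nabla t_j$ is a probability vector, and
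$$\frac{\min x-\ell_j}{w_j}-1\le t_j(x)\le\frac{\min x-\ell_j}{w_j}.\tag{3}$$

**Lemma 4.2 (Monotonicity and index).** For every $j$, we have $0\le E_j\le H_j$ and $\partial_sE_j\le0$, with $\partial_sE_j(x)=0$ whenever $x_s\le1$. The Hessian $\nabla^2E_j(x)$ has index at most one, and it is positive semidefinite if $t_j(x)\ge1$.

*Proof.* See Appendix A.1. ∎

In particular, $\Phi$ has index at most one, $\Phi\ge0$, $\Phi(0)\le CN$, and
$$|x_s|\le1\quad\Longrightarrow\quad\partial_s\Phi(x)=0.\tag{4}$$

**Lemma 4.3 (Smoothness).** We have $\|D^2\Phi\|_\infty\le C(J+1)^9$ and $\|D^q\Phi\|_\infty\le C_q$ for every $q\ge3$. Also $\|D\Phi\|_\infty<\infty$.

*Proof.* See Appendix A.2. ∎

Next we couple neighboring coordinates. Let $\psi$ be a smooth, even, convex function with $\psi(0)=0$ and $t-\frac12\le\psi'(t)\le t$ for $t\ge0$. With $x_0:=8$, define the scalar chain
$$\phi(x):=\sum_{s=1}^N\psi(x_s-x_{s-1})+\Phi(x).$$

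**Lemma 4.4 (Gradient lower bound).** If $\|\nabla\phi(x)\|\le1$, then $\min x\ge b_J$.

*Proof.* See Appendix A.3. ∎

For first-order methods we take $\psi(t)=t^2/2$ and subdivide each link into $M$ links. These play the role of the blocks of [17].

**Definition 4.5 (Delayed and replicated chain).** Let $n:=(N-1)M+1$. For $z\in\mathbb R^n$, put $x_s:=z_{(s-1)M+1}$ for $1\le s\le N$. Set $\xi_i:=z_i$ at these $N$ indices and $\xi_i:=\sqrt M\,z_i$ at all others. Define
$$F(z):=\frac12(z_1-8)^2+\frac M2\sum_{i=2}^n(\xi_i-\xi_{i-1})^2+\Phi(x)=\frac12z^\top Qz+\Psi(z),$$
where $\Psi(z):=32-8z_1+\Phi(x)$. The matrix $Q$ is tridiagonal and $0\prec Q\preceq5M^2I$.

On $\mathbb R^{n\times m}$ with the Frobenius norm, define, for $\rho\ge1$,
$$\hat F(Z):=\frac12\langle Z,QZ\rangle+\chi(Z)\,\Psi(Ze_1),\qquad \chi(Z):=1-\sigma'\big(\|Z\|^2/\rho^2-1\big).$$
The cutoff $\chi$ equals $1$ for $\|Z\|\le\rho$ and $0$ for $\|Z\|\ge2\rho$.

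**Lemma 4.6 (Properties of the hard instance).** Given $N,M,p$, there is $\rho\ge1$ such that the following hold for every $m$.

1. $\hat F$ has index at most one and exactly one stationary point.
2. $\hat F(0)-\inf\hat F\le CN$, $\|D^2\hat F\|_\infty\le5M^2+C(J+1)^9$, and $\|D^q\hat F\|_\infty\le C_q$ for $3\le q\le p+1$.
3. If $\|\nabla\hat F(Z)\|\le\frac12$, then $\|Z\|<\rho$ and $Z_{n1}\ge8$.

*Proof.* See Appendix A.4. ∎

**Lemma 4.7 (Tail hiding for randomized methods).** Take $\rho$ as above and $m\ge16n^2\rho^2$. Let $U$ be a uniformly random orthogonal map of $\mathbb R^{n\times m}$. For any randomized first-order method applied to $\hat F\circ U$, with probability at least $3/4$ the gradient norm exceeds $\frac12$ at each of the first $n$ queries.

*Proof.* See Appendix A.5. ∎

## 5 Main Results

Fix $p\ge1$ and positive $\Delta,\epsilon,L_1,\dots,L_p$. The curvature scale available to the construction is
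$$\Gamma_p:=\min\left\{\frac{L_1}{\log^9(e+\Delta L_1\epsilon^{-2})},\ \min_{2\le q\le p}\big(L_q\epsilon^{q-1}\big)^{1/q}\right\}.$$
The inner minimum is omitted for $p=1$. For $p\ge2$ and all sufficiently small $\epsilon$, we have $\Gamma_p=(L_p\epsilon^{p-1})^{1/p}$.

**Theorem 5.1 (First-order lower bound at index one).** There are $c_p,C_p>0$ such that the following holds whenever $\Delta\Gamma_p\epsilon^{-2}\ge C_p$. There is a distribution on $\mathcal I_{1:p}$, supported on functions with a unique stationary point, under which every randomized first-order method fails with probability at least $3/4$ to query an $\epsilon$-stationary point within
$$c_p\,\Delta L_1^{1/2}\Gamma_p^{1/2}\epsilon^{-2}$$
queries. As $\epsilon\to0$ with the other parameters fixed, this is
$$\begin{cases}
\Omega\big(\Delta L_1\epsilon^{-2}\log^{-9/2}(1/\epsilon)\big),&p=1,\\[2pt]
\Omega\big(\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}\big),&p=2,\\[2pt]
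\Omega\big(\Delta L_1^{1/2}L_3^{1/6}\epsilon^{-5/3}\big),&p=3,\\[2pt]
\Omega_p\big(\Delta L_1^{1/2}L_p^{1/(2p)}\epsilon^{-3/2-1/(2p)}\big),&p\ge4.
\end{cases}$$

**Theorem 5.2 (Higher-order oracles).** Under the same condition, every deterministic method that queries all derivatives up to any fixed order needs at least $c_p\Delta\Gamma_p\epsilon^{-2}$ queries on some member of $\mathcal I_{1:p}$. For $p\ge2$ and small $\epsilon$, this is $c_p\Delta L_p^{1/p}\epsilon^{-(p+1)/p}$.

**Theorem 5.3 (Quasiconvex upper bound).** There is a deterministic first-order method that finds an $\epsilon$-stationary point of every quasiconvex $f\in\mathcal F_{1:2}(\Delta,L_1,L_2)$ within
$$C\left(1+\frac{\Delta\sqrt{L_2}}{\epsilon^{3/2}}+\frac{\sqrt{L_1\Delta}}{\epsilon}\right)$$
queries.

**Remark 5.4 (Matching upper bounds).** For $p=2$, Theorem 5.1 matches [11] up to a constant. For $p=3$, it matches [3] up to the logarithm in that upper bound. Theorem 5.2 matches cubic regularization [12] and its higher-order versions [2]. So the whole jump in the exponent from convex to nonconvex problems occurs between index zero and index one.

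**Remark 5.5 (Limit of the strengthening).** For every finite $p\ge2$, the exponent in Theorem 5.1 exceeds $3/2$. By Theorem 5.3, neither these lower bounds nor those of [17] can be proved with quasiconvex instances.

It remains to choose the size and scale of the instance.

**Condition 5.6 (Calibrated parameters).** For a sufficiently small $\eta\in(0,\frac1{10})$ depending only on $p$, set
$$\gamma:=\eta\Gamma_p,\qquad r:=2\epsilon/\gamma,\qquad M:=\big\lfloor\sqrt{L_1/(10\gamma)}\big\rfloor\ge1.$$
Let $N=2^J$ be the largest power of two not exceeding $\eta\Delta\gamma\epsilon^{-2}$. Taking $C_p=2/\eta^2$ in Theorem 5.1 ensures $N\ge2$.

*Proof of Theorem 5.1.* Take $\rho,m,U$ from Lemmas 4.6 and 4.7, and let
$$f(y):=2\epsilon r\,\hat F(Uy/r).$$
This function has index at most one and a unique stationary point. Since $N\le\Delta L_1\epsilon^{-2}$, we have $J+1\le3\log(e+\Delta L_1\epsilon^{-2})$. Lemma 4.6 gives
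$$f(0)-\inf f\le C\epsilon^2N/\gamma\le C\eta\Delta,$$
$$\|D^2f\|_\infty\le\gamma\big(5M^2+C(J+1)^9\big)\le\big(\tfrac12+C\eta\big)L_1,$$
$$\|D^{q+1}f\|_\infty\le C_q\gamma^q\epsilon^{1-q}\le C_q\eta^qL_q\qquad(2\le q\le p).$$
Hence $f\in\mathcal I_{1:p}$ for small $\eta$.

A point $y$ is $\epsilon$-stationary exactly when $\|\nabla\hat F(Uy/r)\|\le\frac12$. By Lemma 4.7, with probability at least $3/4$ none of the first $n$ queries is $\epsilon$-stationary. Finally,
$$n\ge NM/2\ge c_p\Delta L_1^{1/2}\Gamma_p^{1/2}\epsilon^{-2}.\qquad∎$$

*Proof of Theorem 5.2.* Take $\psi(t):=\int_0^{|t|}\sigma$ and $f(x):=2\epsilon r\,\phi(x/r)$. The coupling term of $\phi$ is convex, and its $q$th derivative has norm at most $2^q\|\psi^{(q)}\|_\infty$ for $q\ge2$. Also $\phi\ge0$ and $\phi(0)\le CN$. The estimates above therefore give $f\in\mathcal I_{1:p}$. By Lemma 4.4, no point with $x_N=0$ is $\epsilon$-stationary.

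All derivatives of $\psi$ vanish at zero. Together with (4), this shows that $f$ is a *zero-chain* of every order: if $x_s=0$ for all $s\ge i$, then every partial derivative at $x$ that involves a coordinate $s>i$ vanishes.

We now apply the reduction of [4, Section 3]. Suppose a class is closed under $f\mapsto f(B^\top\cdot)$ for matrices $B$ with orthonormal columns, and contains a zero-chain on $\mathbb R^N$ with no $\epsilon$-stationary point in $\{x_N=0\}$. Then every deterministic method needs at least $N$ queries on some member. The class $\mathcal I_{1:p}$ is closed in this sense, and $N\ge c_p\Delta\Gamma_p\epsilon^{-2}$. ∎

*Proof of Theorem 5.3.* See Appendix B. ∎

## 6 Conclusion

A single direction of negative curvature is enough to force the $\epsilon^{-7/4}$ and $\epsilon^{-5/3}$ rates, while convex sublevel sets rule them out. Three gaps remain. For $p=1$, our bound loses a polylogarithmic factor. For $p\ge4$, it gives the exponent $\frac32+\frac1{2p}$, below the exponent $\frac53$ known for unrestricted index [16, 17]. For quasiconvex functions, we do not know whether the exponent $\frac32$ is optimal.

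# Appendix

## A Proofs for the Gated-Chain Construction

### A.1 Proof of Lemma 4.2

The range and the monotonicity follow by induction from (1) and Proposition 3.1, because $\Lambda_j\le H_j+2T_j$ and $t_j$ is nondecreasing in each coordinate.

Suppose $x_s\le1$. By (3), every progress function that involves $x_s$ is at most $0$. The corresponding gates and ramps have zero gradient, so $\partial_sE_j=0$ by induction.

We prove the Hessian claims by induction. For $j=0$ they follow from parts 2 and 3 of Proposition 3.1. Assume them for $j$, and write
$$G(u,v):=m_{T_j}\big(E_j(v),\Lambda_j(u)\big),\qquad K(u,v):=E_j(u)+G(u,v).$$
On the open set where $t_j(u)<1+1/k_j$, we have $\Lambda_j(u)\ge H_j+T_j\ge E_j(v)+T_j$. So $G=\Lambda_j(u)-T_j/2$ there. There are three cases.

- *If $t_j(u)\le1$,* then $\nabla^2G=0$. Only $E_j(u)$ contributes to $\nabla^2K$, so the index is at most one.
- *If $1<t_j(u)<1+1/k_j$,* then $\nabla^2E_j(u)\succeq0$. The Hessian of $G$ is that of $\Lambda_j$, which has index at most one by Proposition 3.1(3).
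- *If $t_j(u)\ge1+1/k_j$,* then $\nabla^2E_j(u)\succeq0$ and $\nabla^2\Lambda_j(u)\succeq0$. Proposition 3.1(1) gives $\nabla^2K\succeq0\oplus(1-\theta)\nabla^2E_j(v)$, which has index at most one.

Thus $\nabla^2K$ always has index at most one. Since $k_j\ge1$, the third case also shows that $\nabla^2K\succeq0$ when $t_j(u),t_j(v)\ge2$.

Now add the last term of (1). If $t_{j+1}(u,v)\le0$, its Hessian is zero. If $t_{j+1}(u,v)>0$, then (3) shows that every coordinate exceeds $\ell_{j+1}=\ell_j+3w_j$. Hence $t_j(u),t_j(v)\ge2$ and $\nabla^2K\succeq0$. The Hessian of the last term has index at most one, and it is positive semidefinite when $t_{j+1}\ge1$. This completes the induction. ∎

### A.2 Proof of Lemma 4.3

The sum $2\sum_s\sigma(-1-x_s)$ is separable. Its gradient is bounded, and its derivative of order $q\ge2$ has norm at most $C_q$. It remains to bound $B_{q,j}:=\|D^qE_j\|_\infty$.

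**Gates and ramps.** Evaluated on unit vectors, the $q$th derivative of $\log\sum_se^{x_s}$ is a joint cumulant of $q$ random variables bounded by $1$. Therefore
$$\|D^qt_j\|_\infty\le C_q(j+1)^{q-1}w_j^{-q}.$$
We have $j+1\le3k_j$, $k_j\le(j+1)^2$, and $T_j,A_j\le C2^j/k_j$. The chain rule now gives, for $q\ge1$,
$$\|D^q\Lambda_j\|_\infty+\|D^q(A_jR\circ t_j)\|_\infty\le C_q\frac{2^j}{k_j}\Big(\frac{k_j}{w_j}\Big)^q\le C_q(j+1)^{4q-2}2^{j(1-q/2)}.\tag{5}$$

**The recursion.** Differentiating (1) $q$ times produces three kinds of terms.

1. The direct sum $D^qE_j(u)\oplus(1-\theta)D^qE_j(v)$, with $\theta\in[0,1]$. For $q=1$ its norm is at most $\sqrt2B_{1,j}$. For $q\ge2$ its norm is at most $B_{q,j}$, by Cauchy–Schwarz in the first two arguments.
2. The terms $\theta D^q\Lambda_j$ and $D^q(A_{j+1}R\circ t_{j+1})$, which are bounded by (5).
3. For $q\ge2$, at most $C_q$ further terms. Each is bounded by
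$$C_qT_j^{1-i}\prod_{a=1}^{i}\big(B_{q_a,j}+\|D^{q_a}\Lambda_j\|_\infty\big),\qquad i\ge2,\quad q_a\ge1,\quad q_1+\dots+q_i=q.\tag{6}$$

By (2), $T_j^{-1}\le(j+1)^22^{-j}$.

For $q=1$, we get $B_{1,j+1}\le\sqrt2B_{1,j}+C(j+1)^22^{j/2}$. Hence $B_{1,j}\le C(j+1)^32^{j/2}$.

For $q=2$, we get $B_{2,j+1}\le B_{2,j}+C(j+1)^8$. Hence $B_{2,j}\le C(j+1)^9$.

For $q\ge3$, use induction on $q$. Up to a power of $j+1$, a factor in (6) is $O(2^{j/2})$ if $q_a=1$ and $O(1)$ if $q_a\ge2$. If $i\ge3$, the total power of $2^j$ is at most $1-i+i/2\le-\frac12$. If $i=2$, at most one factor has $q_a=1$, and the power is again at most $-\frac12$. The same holds in (5). Thus
$$B_{q,j+1}\le B_{q,j}+C_q(j+1)^{C_q}2^{-j/2}.$$
These increments are summable, so $B_{q,j}\le C_q$. ∎

### A.3 Proof of Lemma 4.4

Assume $\|\nabla\phi(x)\|\le1$. Write $s'\sim s$ for the neighbors of $s$ in $\{0,\dots,N\}$, so that
$$\partial_s\phi(x)=\sum_{s'\sim s}\psi'(x_s-x_{s'})+\partial_s\Phi(x).\tag{7}$$

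**A lower bound on all coordinates.** At a smallest coordinate with $x_s\le-2$, the sum in (7) would be nonpositive and $\partial_s\Phi\le-2$. This is impossible, so $\min x>-2$.

**Open blocks.** A block of level $j$ is a dyadic interval $I\subseteq\{1,\dots,N\}$ of length $2^j$. Call it *finished* if $\min x_I\ge b_j$. Call it *open* if, whenever $I$ or one of its ancestors is a right half, the corresponding left half is finished.

If $u$ is a finished block of level $j$, then $t_j(u)\ge6$ by (3). Therefore
$$\Lambda_j(u)\le T_j\big(k_j+2-5k_j+\tfrac12\big)<0,$$
and the middle term of (1) equals $E_j(v)$ in a neighborhood of the point. All terms of (1) are nonincreasing in each coordinate. Descending from the root to an open block $I$ of level $j$, we obtain
$$\partial_s\Phi(x)\le A_jR'\big(t_j(x_I)\big)\,\partial_st_j(x_I)\qquad(s\in I).\tag{8}$$
Moreover, the coordinate just before an open block is at least $8$, since it is either $x_0$ or part of a finished block.

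The root is open, so it suffices to show that every open block $I$ is finished. We use induction on its level $j$.

**Step 1: $t_j(x_I)\ge1$.** Suppose $j=0$ and $I=\{s\}$. If $x_s<2$, then (7) gives $\partial_s\phi\le-5.5+4<-1$, a contradiction. So $t_0(x_s)=x_s-1\ge1$.

Suppose $j\ge1$. The left half of $I$ is open and hence finished. The right half is then open and hence finished. Therefore
$$\min x_I\ge b_{j-1}=\ell_j+4w_{j-1}\ge\ell_j+2w_j,$$
and (3) gives $t_j(x_I)\ge1$.

**Step 2: $I$ is finished.** Suppose $\min x_I<b_j$. Then $1\le t_j(x_I)<7$, so $R'=-1$ in (8). Let
$$S:=\{s\in I:x_s\le b_j+w_j\}.$$
The probability vector $w_j\nabla t_j(x_I)$ gives each index of $I\setminus S$ weight at most $e^{-(j+1)}$. These weights sum to less than $\frac12$. By (8),
$$\sum_{s\in S}\partial_s\Phi(x)\le-\frac{A_j}{2w_j}=-40\cdot2^{j/2}.$$

Now sum the coupling terms of (7) over $S$. Edges inside $S$ cancel. Edges from $S$ to $I\setminus S$ contribute nonpositively. At most two edges leave $I$, and each contributes at most $b_j+w_j+2\le18\cdot2^{j/2}$ by (2). Hence
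$$\sum_{s\in S}\partial_s\phi(x)\le-4\cdot2^{j/2}.$$
But Cauchy–Schwarz bounds this sum below by $-|S|^{1/2}\ge-2^{j/2}$. This contradiction completes the induction. ∎

### A.4 Proof of Lemma 4.6

**Reduction to the scalar chain.** Given $v\in\mathbb R^N$, let $h\in\mathbb R^n$ be the vector whose $\xi$-coordinates interpolate $v$ linearly. Convexity of the square gives $\|h\|^2\le2\|v\|^2$. The increments of the interpolant are constant within each block, so the sum over each block telescopes:
$$\langle\nabla F(z),h\rangle=(x_1-8)v_1+\sum_{s=2}^N(x_s-x_{s-1})(v_s-v_{s-1})+\langle\nabla\Phi(x),v\rangle=\langle\nabla\phi(x),v\rangle.$$
Thus $\|\nabla\phi(x)\|\le\sqrt2\|\nabla F(z)\|$. By Lemma 4.4,
$$\|\nabla F(z)\|\le\tfrac12\quad\Longrightarrow\quad\min x\ge b_J.\tag{9}$$

**The cutoff.** In this paragraph, implied constants may depend on $N,M,p$, but not on $m$ or $\rho$. Regard $\Psi$ as a function of $Z$ through its first column. All its derivatives of positive order are bounded, so $|\Psi|=O(\rho)$ on the support of $\chi$. Also $\|D^i\chi\|_\infty=O(\rho^{-i})$. The product rule gives
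$$\nabla(\chi\Psi)=O(1),\qquad D^q(\chi\Psi)=\chi D^q\Psi+O(1/\rho)\quad(2\le q\le p+1).$$
Choose $\rho$ so large that these $O(1/\rho)$ errors are below $\min\{1,\lambda_{\min}(Q)\}$. Then $\nabla^2\hat F\succeq\chi\nabla^2\Psi$, so $\hat F$ has index at most one. The derivative bounds follow from Lemma 4.3.

Since $Q\succ0$, we may enlarge $\rho$ so that $\hat F(Z)\ge0$ and $\|\nabla\hat F(Z)\|>1$ whenever $\|Z\|\ge\rho$. For $\|Z\|<\rho$, the function $\hat F$ equals $F(Ze_1)$ plus a positive definite quadratic in the other columns. So $\hat F\ge0$ everywhere, and $\hat F(0)=32+\Phi(0)\le CN$. Part 3 follows from (9), because $x_N=z_n$.

Finally, $\hat F$ is coercive and so has a stationary point. By (9), all stationary points lie in the convex set $\{\|Z\|<\rho,\ \min x\ge b_J\}$. There $t_J(x)\ge1$, so $\nabla^2\hat F\succ0$ by Lemma 4.2. The stationary point is therefore unique. ∎

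### A.5 Proof of Lemma 4.7

Fix the seed of the method. Let $y_t$ be its $t$th query, and put
$$Z_t:=Uy_t,\qquad G_t:=\nabla\hat F(Z_t),\qquad V_t:=\operatorname{span}\{Z_i,G_i:i\le t\}.$$
The method receives $\hat F(Z_t)$ and $U^\top G_t$.

**Exposing the rotation.** In round $t$, expose first $Uy_t$ and then $U^\top G_t$. Each exposure applies $U$ or $U^\top$ to a vector determined by earlier exposures. By invariance of Haar measure, $U$ remains uniform among the orthogonal maps consistent with what has been exposed.

Given the past, $Z_t$ is therefore a fixed element of $V_{t-1}$ plus a fixed multiple of a uniform unit vector in $V_{t-1}^\perp$. We may generate that unit vector by projecting and normalizing a fresh standard Gaussian matrix. This yields independent standard Gaussian matrices $\Xi_1,\dots,\Xi_n$ with
$$Z_t\in V_{t-1}+\mathbb R\,\Xi_t.$$

Let $\mathcal R\subseteq\mathbb R^m$ be the span of their $n^2$ rows, and let $P$ be the orthogonal projection onto $\mathcal R$. By rotation invariance, $\mathbb E\|Pe_1\|^2\le n^2/m$. Markov's inequality gives $\|Pe_1\|\le1/(2\rho)$ with probability at least $3/4$. Assume that this event holds.

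**One row per query.** Let $\mathcal K_t$ be the space of matrices whose rows $t+1,\dots,n$ lie in $\mathcal R$. We show by induction that $V_t\subseteq\mathcal K_t$, starting from $V_0=\{0\}$.

If $V_{t-1}\subseteq\mathcal K_{t-1}$, then $Z_t\in\mathcal K_{t-1}$. Hence
$$\|Z_t\|\le2\rho\quad\Longrightarrow\quad|(Z_t)_{i1}|\le1\ \text{ for all }i\ge t.\tag{10}$$
For some scalar $\alpha$,
$$G_t=QZ_t+\alpha Z_t+\chi(Z_t)\,\nabla\Psi(Z_te_1)\,e_1^\top.$$
The first two terms lie in $\mathcal K_t$ because $Q$ is tridiagonal. If $\chi(Z_t)\ne0$, then (10) and (4) show that rows $t+1,\dots,n$ of the third term vanish. So $G_t\in\mathcal K_t$, which completes the induction.

For $t\le n$, apply (10) with $i=n$. Lemma 4.6(3) then gives $\|G_t\|>\frac12$. ∎

## B Proof of the Quasiconvex Upper Bound

The length of the chord of a convex set in a fixed direction is a concave function of the chord's position. We apply an accelerated convex method to this function for a sublevel set of $f$. If $f$ curves upward along the chord, then a long chord has a low midpoint. If the length is nearly stationary, then the gradients at the two ends are nearly antiparallel, and a point between them is nearly stationary. Symbols introduced in this appendix are local to it.

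### B.1 Chord search

**Lemma B.1.** There are absolute constants $C_0,\lambda_0\ge1$ and a deterministic procedure with the following properties. Given a point $x$, a unit vector $e$ and $\lambda\ge\lambda_0$, it makes at most $C_0\lambda$ queries. Each query lies in $x$ plus the span of $e$ and the gradients received so far. Suppose $f$ is quasiconvex, has a $1$-Lipschitz Hessian, and satisfies
$$e^\top\nabla^2f(x)e\ge\lambda,\qquad\|\nabla^2f(x)\|\le4\lambda.$$
Then some query $x'$ satisfies $f(x')\le f(x)-\lambda/10$ or $\|\nabla f(x')\|\le C_0$.

*Proof.* All implied constants are absolute, and $\lambda_0$ is chosen last. If the hypotheses fail and an operation below is undefined, the procedure halts.

Put $g(z):=(f(x+z)-f(x))/\lambda$. Its Hessian is $1/\lambda$-Lipschitz. For $\|z\|\le\lambda/2$,
$$\partial_e^2g(z)\ge\tfrac12,\qquad\|\nabla^2g(z)\|\le5.$$
We assume that no query has $g\le-\frac1{10}$, and we find a query with $\|\nabla g\|=O(1/\lambda)$.

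Query $0$. If $\nabla g(0)=0$, we are done. Otherwise query $-\nabla g(0)/(5\|\nabla g(0)\|)$. The value there is at most $\frac1{10}-\frac15\|\nabla g(0)\|$, so $\|\nabla g(0)\|<1$.

**Step 1: chords.** For $y\perp e$, the set $I(y):=\{s:g(y+se)\le1\}$ is an interval. The curvature bounds give
$$[-0.4,0.4]\subseteq I(0)\subseteq(-5,5).$$
The set $\{g\le1\}$ is closed and convex and has one bounded chord in direction $e$, so all its chords in that direction are bounded. When $I(y)$ is nonempty, write
$$I(y)=[s_-(y),s_+(y)],\qquad W:=s_+-s_-,\qquad p_\pm(y):=y+s_\pm(y)e.$$
The function $W$ is concave on its domain.

Call $y$ *regular* if
$$\tfrac12\le W(y)\le5,\qquad\|p_\pm(y)\|\le\lambda/4,\qquad\|\nabla g(p_\pm(y))\|\le5.$$
At a regular point, strong convexity along the chord gives $\alpha_\pm:=\pm\partial_eg(p_\pm)\ge W/4\ge\frac18$. Within distance $\frac1{80}$ of $p_\pm$ we thus have $|\partial_eg|\ge\frac1{16}$, $\|\nabla g\|\le6$ and $\|\nabla^2g\|\le5$.

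By the implicit function theorem, there are absolute constants $\kappa\ge1$ and $0<r\le1/(20\kappa)$ such that, on the ball of radius $r$ about any regular point, the first and second derivatives of $s_\pm$ are bounded by $\kappa$. On that ball, $W$ and $p_\pm$ differ from their values at the center by at most $\frac1{10}$. Implicit differentiation gives
$$\nabla W=-\frac{\nabla g(p_+)}{\alpha_+}-\frac{\nabla g(p_-)}{\alpha_-}.\tag{11}$$
The components along $e$ cancel on the right.

**Step 2: evaluating a chord with $O(1)$ queries.** Let $y=0$, or let $y$ be within $r$ of a regular point that has already been evaluated. We then know an interval of length $12$ that contains $I(y)$ with margin $1$. On it, $\varphi(s):=g(y+se)-1$ satisfies $|\varphi''|\le5$ and $|\varphi'''|\le1/\lambda$. Its two zeros are at least $0.4$ apart, so $|\varphi'|\ge\frac1{10}$ at each.

The quadratic interpolant of $\varphi$ at the ends and the center of this interval has error $O(1/\lambda)$. Its roots are therefore within $O(1/\lambda)$ of $s_\pm(y)$. Three Newton steps from each root reduce the error to $O(\lambda^{-8})$. We obtain $p_\pm$, $\nabla g(p_\pm)$ and the vector (11) to that accuracy.

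Using these approximations, query the midpoint of the chord and the two points $p_\pm-\nabla g(p_\pm)/\|\nabla g(p_\pm)\|$. Up to $O(\lambda^{-8})$, their values are at most $1-W^2/16$ and $\frac72-\|\nabla g(p_\pm)\|$, respectively. No value is at most $-\frac1{10}$, so
$$W(y)\le5,\qquad\|\nabla g(p_\pm(y))\|\le5.\tag{12}$$
In particular, $0$ is regular.

**Step 3: accelerated ascent.** We use a variant of the momentum schedules that [9, 10] designed to make gradients small. Let
$$K:=\lfloor\lambda\rfloor,\qquad L:=48/r^2,\qquad \nu_k:=\frac{K-k}2+\sqrt{K-k}+1,\qquad \beta_k:=\frac{\nu_k-1}{\nu_{k-1}}.$$
For $0\le k<K$ we have $0<\beta_k<1$. Starting from $u_{-1}=u_0=0$, iterate
$$y_k:=u_k+\beta_k(u_k-u_{k-1}),\qquad u_{k+1}:=y_k+h_k/L\qquad(0\le k<K),$$
where $h_k\perp e$ is the approximation of $\nabla W(y_k)$ from Step 2. Write
$$D_k:=\|u_k-u_{k-1}\|^2,\qquad S_k:=\|u_{k+1}-y_k\|^2.$$

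Suppose $y_k$ is regular. Then $\|u_{k+1}-y_k\|\le3\kappa/L\le r/2$. Let $z$ lie in the domain of $W$ with $\|z\|\le\lambda$. Concavity and the local bound $\|\nabla^2W\|\le2\kappa\le L/2$ give
$$W(z)-W(u_{k+1})\le\langle\nabla W(y_k),z-u_{k+1}\rangle+\tfrac L4S_k.$$
Substituting $\nabla W(y_k)=L(u_{k+1}-y_k)+O(\lambda^{-8})$, we get
$$\tfrac2L\big(W(z)-W(u_{k+1})\big)\le\|y_k-z\|^2-\|u_{k+1}-z\|^2-\tfrac12S_k+\lambda^{-3}.\tag{13}$$

We claim that all $y_k$ are regular and that consecutive ones are within $r$. Assume this up to index $k<K-1$. Sum (13) over steps $i\le k$, taking $z=u_i$ in step $i$ and using $\beta_i\le1$:
$$D_{k+1}\le\tfrac2L\big(W(u_{k+1})-W(0)\big)+\lambda^{-2}.$$
Since $W(u_{k+1})\le5.1$ and $W(0)\ge0.8$, this gives $D_{k+1}\le r^2/4$ and $W(u_{k+1})\ge0.7$. Hence $\|y_{k+1}-y_k\|\le r$ and $W(y_{k+1})\ge0.7-\kappa r\ge\frac12$. Also $\|p_\pm(y_{k+1})\|\le5+K/10\le\lambda/4$. Together with (12), this proves the claim.

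**Step 4: the last gradient of $W$ is small.** Define weights by $a_0:=1$, $a_{k+1}:=a_k\nu_k/(\nu_k-1)$ and $c_k:=a_{k+1}-a_k$, for $-1\le k<K$. For $0\le k<K$,
$$c_k\beta_k=c_{k-1},\qquad a_k\beta_k^2+c_k\beta_k(1+\beta_k)=c_{k-1}(\nu_k\beta_k+1)\le a_{k-1}.\tag{14}$$
The inequality is equivalent to $\nu_k(\nu_k-1)\le\nu_{k-1}(\nu_{k-1}-2)$. It holds because, with $i=K-k$,
$$(\nu_{k-1}-1)^2-(\nu_k-\tfrac12)^2=\Big(\tfrac{i+1}2+\sqrt{i+1}\Big)^2-\Big(\tfrac{i+1}2+\sqrt i\Big)^2\ge1.$$

Put $P_k:=\|u_k-u_K\|^2-\|u_{k-1}-u_K\|^2$, so that
$$\|y_k-u_K\|^2-\|u_{k+1}-u_K\|^2=\beta_kP_k+\beta_k(1+\beta_k)D_k-P_{k+1}.$$
Define the potential
$$\Pi_k:=\tfrac2La_k\big(W(u_K)-W(u_k)\big)+a_{k-1}D_k+c_{k-1}P_k.$$
Add $a_k$ times (13) at $z=u_k$ to $c_k$ times (13) at $z=u_K$. By (14),
$$\Pi_{k+1}\le\Pi_k-a_{k+1}\big(\tfrac12S_k-\lambda^{-3}\big).$$
We have $\Pi_0\le1$. Since $\nu_{K-1}=\frac52$, we also have $\Pi_K=(a_{K-1}-c_{K-1})D_K\ge0$. The weights $a_k$ increase, so summing over $k$ gives
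$$\tfrac12S_{K-1}\le a_K^{-1}+\lambda^{-2}.$$
Moreover,
$$\log a_K=\sum_{i=1}^K\log\Big(1+\frac1{i/2+\sqrt i}\Big)=\sum_{i=1}^K\Big(\frac2i+O(i^{-3/2})\Big)=2\log K+O(1).$$
Thus $S_{K-1}=O(\lambda^{-2})$, and $\|\nabla W(y_{K-1})\|=O(1/\lambda)$.

**Step 5: a nearly stationary point on the chord.** At $y_{K-1}$, let $\theta:=\alpha_-/(\alpha_++\alpha_-)$. By (11),
$$\theta\nabla g(p_+)+(1-\theta)\nabla g(p_-)=-\frac{\alpha_+\alpha_-}{\alpha_++\alpha_-}\nabla W=O(1/\lambda).$$
The Hessian of $g$ is $1/\lambda$-Lipschitz, so the left side is within $W^2/(8\lambda)$ of $\nabla g(\theta p_++(1-\theta)p_-)$. Query the computed approximation of this point. There $\|\nabla g\|=O(1/\lambda)$, that is, $\|\nabla f\|=O(1)$. The procedure has used $O(\lambda)$ queries, all in the stated span. ∎

### B.2 Proof of Theorem 5.3

First suppose $L_2=1$ and $\epsilon=C_1:=\max\{C_0,3\lambda_0+1\}$. The method runs in phases. A phase starting at $x$ makes trials with $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$. A trial *succeeds* if it queries a point with gradient norm at most $C_1$ or value at most $f(x)-\lambda/10$. In the first case the method stops. In the second case a new phase starts from that point.

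**The trials.** The first trial queries $x$ and $x-\nabla f(x)/\|\nabla f(x)\|$. By Taylor's theorem, it succeeds if $\|\nabla^2f(x)\|\le4\lambda_0$. Each later trial runs Lemma B.1 with a unit vector $e$ satisfying $e^\top\nabla^2f(x)e\ge\lambda$. We now show how a failed trial supplies the next such vector.

**After a failure.** Let $V$ be the span of the gradients received during the trial, together with $e$ if there is one. Then $\dim V=O(\lambda)$. The trial runs identically on the restriction of $f$ to $x+V$. This restriction is quasiconvex and has a $1$-Lipschitz Hessian. Since the trial failed on it, the compression of $\nabla^2f(x)$ to $V$ has norm greater than $4\lambda$.

Take gradient differences with step $1/\dim V$ along an orthonormal basis of $V$. With $O(\lambda)$ queries, this gives a symmetric matrix within $1$ of the compression in operator norm. An extreme unit eigenvector $e'$ of that matrix satisfies
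$$|e'^\top\nabla^2f(x)e'|\ge4\lambda-2\ge2\lambda,$$
and the sign of this curvature is known. If it is negative, one of $x\pm e'$ has value at most $f(x)-\lambda+\frac16$, and a new phase starts there. If it is positive, the next trial uses $e'$ and $2\lambda$.

**Counting queries.** Every value of $\lambda$ after the first is at most $L_1$, so each phase ends. A phase that ends at $\lambda$ costs $O(\lambda)$ queries. Unless it is the last phase, it lowers $f$ by at least $\lambda/10$. The total cost is therefore $O(1+\Delta+L_1)$.

**Rescaling.** For general parameters, apply this method to $x\mapsto f(\tau x)/(L_2\tau^3)$ with $\tau:=\sqrt{\epsilon/(C_1L_2)}$. The cost becomes
$$O\left(1+\frac{\Delta\sqrt{L_2}}{\epsilon^{3/2}}+\frac{L_1}{\sqrt{L_2\epsilon}}\right).$$
The number $\max\{L_2,L_1\epsilon/\Delta\}$ is also a Lipschitz constant for the Hessian. Using it in place of $L_2$ gives the stated bound. ∎
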